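# H+1 HEADS EXPRESS EXPONENTIALLY MORE THAN H HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every $h$ and $l$ we give a task on binary strings that an $l$-layer transformer solves with $h+1$ heads but not with $h$. The lower bounds allow unmasked softmax attention, infinite precision and arbitrary positional encodings. For $l\ge2$ the task has integer answers, and at input length $N$ a model with $h$ heads needs size $\Omega(2^N)$, the size of a lookup table. For $l=1$ the task is a decision problem, and $h$ heads need $\Omega(N)$ ReLU units in any dimension. They need $2^{\Omega(N)}$ units if the dimension and the depth of the feed-forward block are fixed.

---

Can a transformer that loses an attention head make up for it with other resources? Anonymous (2026) proved that a one-layer model cannot always do so at constant cost: some language is recognized with $h+1$ heads and by no fixed model with $h$ heads. Their proof uses Ramsey's theorem, so it says very little about how fast the cost grows with the input length.

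The main problem posed in that paper is whether, for every $h$ and every depth $l$, some task separates $h+1$ heads from $h$ heads. Their method does not reach a second layer. It bounds the degree of a polynomial in the input bits, and from the second layer on, attention exponentiates quantities that depend on the whole input.

**Main result:** We separate $h+1$ heads from $h$ heads at every depth, with matching upper and lower bounds on the cost of the missing head.

- For $l\ge2$, a fixed model with $h+1$ heads computes an integer-valued function for which models with $h$ heads need size more than $2^N/(h+2)$. This remains true if they may use layer normalization, gated ReLU blocks and rotary encodings.
- For $l=1$, a fixed model with $h+1$ heads decides an inequality involving the inner product of two integer vectors. With $h$ heads, the number of ReLU units times the number of chain-of-thought steps must be $\Omega(N)$. At fixed dimension and without chain of thought, a standard feed-forward block must have exponential width.

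Both upper bounds use additive positional encodings, which depend on the input length. Anonymous (2026) and van Doornmalen et al. (2026) asked whether the one-layer hierarchy holds with additive encodings, and the second result shows that it does.

The first result has a limitation. Its answers are large integers, and the proof gives no bound on their length. Equivalently, it says that the logits of the larger model cannot be matched to arbitrary accuracy. We do not obtain a separation by a decision problem for $l\ge2$.

**Related work** Tesfaye et al. (2026) and Rajaraman et al. (2026) separated head counts for one layer without a feed-forward block. With such a block, van Doornmalen et al. (2026) separated one head from two. Hsu (2026) and Hsu & Xu (2026) traded heads against the degree of the readout for parity. Yu et al. (2026) studied how head count affects approximation by one layer. For deep models, Chen et al. (2024) proved lower bounds under causal masking and bounded precision, and explained why polynomial bounds for explicit problems without masking face a circuit complexity barrier. Saha et al. (2026) studied the cost of evaluating many heads, rather than their expressivity.

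Our argument for several layers counts algebraically independent derivatives, an idea that goes back to Ostrowski (1920). It relies on theorems of Ax (1971) and Wilkie (1996).

Our argument for one layer starts from the affine ratios of Kozachinskiy et al. (2026) and divides the positions into two sets, as Kozachinskiy et al. (2025) do. Bounding a potential of rectangle partitions query by query is the method of Chattopadhyay et al. (2019), who also applied it to integer inner products. We use an unbalanced potential, suggested by incidence bounds (Fox et al., 2017), which detects a single additional dimension.

## 1 Model and main result

Write $[m]=\{1,\dots,m\}$. On input $z\in\{0,1\}^N$, position $i$ starts in the state $s_i=e_N(i,z_i)$, where $e_N:[N]\times\{0,1\}\to\mathbb R^D$ is arbitrary. The embedding is *additive* if $e_N(i,b)=r_{N,i}+u_b$.

In each layer, head $g\in[h]$ computes vectors $q_{g,i},k_{g,i},v_{g,i}\in\mathbb R^D$ as linear functions of $s_i$ and returns

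$$\mathcal H_{g,i}=\frac{\sum_{j=1}^N\exp(\langle q_{g,i},k_{g,j}\rangle)\,v_{g,j}}{\sum_{j=1}^N\exp(\langle q_{g,i},k_{g,j}\rangle)}.\tag{1}$$

A network of affine maps and ReLU units, shared by all positions, maps $(s_i,\mathcal H_{1,i},\dots,\mathcal H_{h,i})$ to the new state. In the last layer it produces a scalar, and the *output* is this scalar at a designated readout position.

The transformer computes a Boolean function $f$ if its output is positive exactly when $f(z)=1$. It computes an integer-valued function $F$ if its output differs from $F(z)$ by less than $1/2$, as in Kozachinskiy et al. (2025). A *fixed* transformer has the same dimensions, matrices and networks for all $N$. In our lower bounds, all of these may depend on $N$.

A *generalized* transformer computes its queries, keys, values and new states by arbitrary circuits with real constants and gates

$$+,\quad-,\quad\times,\quad\div,\quad\sqrt{\ \cdot\ },\quad\max.\tag{2}$$

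All operations must be defined on every input. This includes ReLU networks, gated ReLU blocks and layer normalization. It also includes rotary encodings, whose sines and cosines can be stored in $e_N$. The *size* is $2ND$ plus the total number of nodes in these circuits.

**Theorem 1.1.** *Fix $h\ge1$ and $l\ge2$. There are functions $F_N:\{0,1\}^N\to\mathbb Z$ with the following properties.*

*(a) For all large $N$, every generalized transformer with $l$ layers and $h$ heads per layer that computes $F_N$ has size greater than $2^N/(h+2)$.*

*(b) A fixed transformer with $l$ layers, $h+1$ heads per layer, an additive embedding and no ReLU units computes $F_N$ for every $N$.*

The bound is optimal up to a constant factor. One head can compute $\sum_j2^{j-1}z_j$, and $2^N$ ReLU units can interpolate any function of this number.

For one layer, let $N=(2h+2)n+1$. Read the input as nonnegative $n$-bit integers $X_1,Y_1,\dots,X_h,Y_h,U,V$ followed by one ignored bit, and define

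$$\mathsf{IP}_{h,n}(z)=\mathbf 1\{X_1Y_1+\dots+X_hY_h+U\ge V\}.$$

In a *step* of chain of thought, a transformer reads the input and the bits produced so far. It appends $1$ if its output is positive and $0$ otherwise. It computes $f$ *in $t$ steps* if the $t$-th appended bit is $f(z)$.

**Theorem 1.2.** *Fix $h\ge1$.*

*(a) Suppose that $n$ is large and that a one-layer transformer with $h$ heads and $m$ ReLU units computes $\mathsf{IP}_{h,n}$ in $t$ steps. Then $t(m+2)\ge cn$, where $c>0$ depends only on $h$. If the units form $\Delta\ge1$ hidden layers, then also $t\Delta\log(m+2)\ge c'n$, where $c'>0$ depends only on $h$ and $D$.*

*(b) A fixed one-layer transformer with $h+1$ heads, an additive embedding and no ReLU units computes $\mathsf{IP}_{h,n}$ for every $n$ in one step.*

The first bound is optimal for $t=1$. One head of dimension $O(N)$ can copy all input bits. For a bit $y$ we have $yX_g=\mathrm{ReLU}(X_g-2^n(1-y))$, so $hn$ units then suffice.

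## 2 THE LOWER BOUND FOR SEVERAL LAYERS

### 2.1 FROM HEADS TO EXPONENTIAL GATES

A *$(p,T)$-family* is a family of circuits $C_z$, indexed by input strings, with common variables $u\in\mathbb R^p$. Each circuit uses any number of the gates (2) and at most $T$ gates $\exp$.

**Proposition 2.1.** *Fix $l\ge2$ and $h,N,S$, and put*

$$p=S+4hN^2+1,\qquad T=h(l-2)N^2+hN.\tag{3}$$

*There is a finite list of $(p,T)$-families with the following property. Take a generalized transformer with $l$ layers, $h$ heads per layer and size at most $S$, and a real number $\lambda$. Then for some listed family and some $u$, the value $C_z(u)$ is $\lambda$ times the output on $z$, for every $z$.*

*Proof.* There are finitely many choices for the dimension, the readout position and the wiring of the circuits. Fix one. Let $u$ contain the embedding, all constants and $\lambda$.

In the first layer, the exponential in (1) depends only on $(g,i,j,z_i,z_j)$. Include these $4hN^2$ numbers in $u$ as well.

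The circuit $C_z$ follows the computation on $z$. It needs no exponential gate for the first layer and $hN^2$ for each middle layer. It needs $hN$ for the last layer, which is evaluated only at the readout position. □

**Plan of the lower-bound proof.** We take a transformer with $h+1$ heads whose embedding contains a real parameter $\tau$, and write $f_z(\tau)$ for its output. Suppose that a family of circuits reproduces these outputs by choosing $u$ as a function of $\tau$. Differentiation creates no new exponentials. Hence the derivatives of order less than $R$ of all outputs contain at most $pR+T2^N$ algebraically independent functions.

Section 2.2 shows that this count also applies to approximation with error tending to zero. Section 2.3 constructs outputs with $R$ independent derivatives per input, where $R/T$ tends to $(h+1)/h$. The difference must be covered by $pR$, which forces $p=\Omega(2^N)$.

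### 2.2 THE TRANSCENDENCE OBSTRUCTION

*Definable* means first-order definable, with real parameters, in the ordered field of reals with $\exp$. Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). We use three further standard facts (van den Dries, 1998; van den Dries & Miller, 1994).

1. From a definable family of nonempty sets one can choose elements by a definable function.
2. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
3. Let finitely many definable functions on $J\times(0,\varepsilon_0)$ be given, where $J$ is an open interval. On some open subrectangle $J'\times(0,\varepsilon_1)$, each of them is analytic and has constant sign in $\{-1,0,1\}$.

The third fact is a consequence of analytic cell decomposition. Below, $\partial$ denotes differentiation in $\tau$.

**Lemma 2.2.** *Let $G$ be definable and analytic on $J\times(0,\varepsilon_0)$. Suppose that $G(\tau,\varepsilon)\to0$ as $\varepsilon\to0$ for every $\tau\in J$. Then $\partial G(\tau,\varepsilon)\to0$ for all but finitely many $\tau\in J$.*

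*Proof.* The limit $\gamma(\tau)$ of $\partial G$ exists by Fact 2. Suppose that it is nonzero at infinitely many points. After replacing $G$ by $-G$ if necessary, $\gamma$ is positive on an interval. For some $\eta>0$ the definable set $\{\gamma>\eta\}$ is then infinite, so it contains an interval.

Apply Fact 3 to $\partial G-\eta$ over this interval. The constant sign must be positive. For $\tau_1<\tau_2$ in the resulting interval and all small $\varepsilon$, we obtain

$$G(\tau_2,\varepsilon)-G(\tau_1,\varepsilon)\ge\eta(\tau_2-\tau_1).$$

This contradicts $G\to0$. □

**Proposition 2.3.** *Let $(C_z)_{z\in X}$ be a $(p,T)$-family with $X$ finite. Let $\mathcal O\subseteq\mathbb R^X$ consist of the vectors $(C_z(u))_{z\in X}$, over all $u$ at which these circuits are defined. Let $f_z:(0,\infty)\to\mathbb R$ be definable analytic functions whose derivatives*

$$\partial^mf_z,\qquad z\in X,\quad0\le m<R,$$

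*are algebraically independent over $\mathbb R$. If*

$$pR+T|X|<R|X|,\tag{4}$$

*then $(f_z(\tau))_{z\in X}$ lies in the closure of $\mathcal O$ for only finitely many $\tau$.*

*Proof.* The set of such $\tau$ is definable. Suppose that it is infinite, so that it contains an open interval $J$. Fact 1 gives a definable function $u(\tau,\varepsilon)$ on $J\times(0,1)$ such that $G_z=C_z(u(\tau,\varepsilon))$ is defined and

$$|G_z(\tau,\varepsilon)-f_z(\tau)|<\varepsilon\qquad\text{for all }z\in X.$$

By Fact 3, we may pass to a subrectangle on which $u$ and all gate values are analytic, and on which each max gate always selects the same argument.

Work in the field of quotients of analytic functions on this rectangle. Let $K_m$ be the subfield generated over $\mathbb R$ by all gate values of all circuits and the coordinates of $u,\partial u,\dots,\partial^mu$. The value of each gate other than $\exp$ is algebraic over its arguments. Therefore

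$$\operatorname{trdeg}_{\mathbb R}K_m\le p(m+1)+T|X|.\tag{5}$$

By induction along the circuits, the derivative of every gate value lies in $K_1$. For the arithmetic gates and max this is immediate. For the other two, use $\partial e^v=e^v\partial v$ and $\partial\sqrt v=\partial v/(2\sqrt v)$. If $\sqrt v$ is identically zero, so is its derivative.

It follows that $\partial K_m\subseteq K_{m+1}$. Hence all functions $\partial^mG_z$ with $m<R$ lie in $K_{R-1}$. By (4) and (5), some nonzero polynomial $P$ with real coefficients satisfies

$$P\big((\partial^mG_z)_{z\in X,\,m<R}\big)=0\tag{6}$$

on the whole rectangle.

Apply Lemma 2.2 repeatedly to the functions $G_z-f_z$ and their derivatives. On a subinterval, $\partial^mG_z\to\partial^mf_z$ for all $z$ and all $m<R$. Letting $\varepsilon\to0$ in (6) gives $P((\partial^mf_z)_{z,m})=0$ on this subinterval, and hence on $(0,\infty)$ by analyticity. This contradicts algebraic independence. □

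### 2.3 FROM EXPONENTIALS TO INDEPENDENT DERIVATIVES

Let $N\ge2$ and $X=\{0,1\}^N\setminus\{1^N\}$. Choose positive numbers $w_1=1,w_2,\dots,w_N$ that are linearly independent over $\mathbb Q$. Choose also positive numbers $\beta_{gj}$, for $g\in[h+1]$ and $2\le j\le N$, that are linearly independent over $\mathbb Q$. Put

$$\kappa(z)=\frac{\sum_{j=2}^Nw_j(1+z_j)}{1+z_1},\qquad\varphi(x)=\sum_{g=1}^{h+1}\frac1{1+\sum_{j=2}^Ne^{\beta_{gj}x}}.$$

If $l=2$, let $L=1$ and $I=\{N\}$. If $l\ge3$, let $L=l-2$ and $I=[N]$. For $\tau>0$ define

$$x_0^{i,z}=\frac{\tau+i}{\tau+i+\kappa(z)},\qquad x_t^{i,z}=\varphi(x_{t-1}^{i,z}),\qquad f_z(\tau)=\frac1{|I|}\sum_{i\in I}x_L^{i,z}.\tag{7}$$

Each $f_z$ is positive, analytic and definable. Its definition uses

$$R=(h+1)(N-1)L|I|\tag{8}$$

exponentials, namely $y^{i,z}_{t,g,j}=\exp(\beta_{gj}x^{i,z}_{t-1})$ for $i\in I$ and $t\in[L]$. We call $t$ the *level* of this exponential.

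**Lemma 2.4.** *The function $\tau$ and the $R|X|$ functions $y^{i,z}_{t,g,j}$ with $z\in X$ are algebraically independent over $\mathbb R$.*

*Proof.* We use the following case of the theorem of Ax (1971). Suppose that analytic functions $a_1,\dots,a_m$ on an interval have no nontrivial rational linear combination that is constant. Then $\mathbb R(a_1,\dots,a_m,e^{a_1},\dots,e^{a_m})$ has transcendence degree at least $m+1$ over $\mathbb R$.

First, the numbers $i+\kappa(z)$ are distinct for distinct $(i,z)\in I\times X$. Indeed, if $i+\kappa(z)=i'+\kappa(z')$, then independence of the $w_j$ gives $i=i'$ and

$$\frac{1+z_j}{1+z_1}=\frac{1+z_j'}{1+z_1'}\qquad\text{for all }j\ge2.$$

If $z_1=z_1'$, this gives $z=z'$. Otherwise one of the two strings is $1^N$, which is excluded. Since $\kappa(z)>0$, the rational functions $x_0^{i,z}$ thus have pairwise distinct poles.

Now assume that $\tau$ and the exponentials of levels less than $t$ are algebraically independent. This is trivial for $t=1$. We claim that the functions $1$ and $x_s^{i,z}$ with $0\le s<t$ are linearly independent over $\mathbb R$. For $s\ge1$, the function $x_s^{i,z}$ is a nonconstant rational function of the variables $y^{i,z}_{s,g,j}$, and these variables occur in no other member of the list. Its coefficient in a linear relation is therefore zero. The remaining coefficients vanish because the poles are distinct.

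Since the $\beta_{gj}$ are linearly independent over $\mathbb Q$, no nontrivial rational combination of the functions $\beta_{gj}x_s^{i,z}$ with $s<t$ is constant. Let $m$ be their number. Their exponentials are exactly those of levels at most $t$, and the functions themselves lie in the field generated by $\tau$ and these exponentials. This field has $m+1$ generators and, by Ax's theorem, transcendence degree at least $m+1$. Its generators are therefore algebraically independent. □

**Lemma 2.5.** *The functions $\partial^mf_z$ with $z\in X$ and $0\le m<R$ are algebraically independent over $\mathbb R$.*

*Proof.* Fix $z$ and omit it from the notation. Introduce a real bias for each of the $R$ exponentials. That is, keep $x_0^i$ and define

$$y^i_{t,g,j}=\exp\big(\beta_{gj}x^i_{t-1}+b^i_{t,g,j}\big),\qquad Z^i_{t,g}=1+\sum_jy^i_{t,g,j},\qquad x^i_t=\sum_g\frac1{Z^i_{t,g}}.$$

Averaging the $x_L^i$ gives an analytic function $f(\tau,b)$ with $f(\tau,0)=f_z(\tau)$. Put

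$$d^i_t=-\sum_{g,j}\frac{\beta_{gj}\,y^i_{t,g,j}}{(Z^i_{t,g})^2}.$$

Then $\partial x^i_t=d^i_t\,\partial x^i_{t-1}$ and $\partial y^i_{t,g,j}=\beta_{gj}y^i_{t,g,j}\,\partial x^i_{t-1}$. These formulas do not involve $b$ explicitly. Hence there are rational functions $Q_m$, independent of $b$ and regular at positive arguments, such that

$$\partial^mf(\tau,b)=Q_m(\tau,y(\tau,b)).\tag{9}$$

The chain rule also gives

$$\frac{\partial f}{\partial b^i_{t,g,j}}=-\frac1{|I|}\,\frac{y^i_{t,g,j}}{(Z^i_{t,g})^2}\prod_{s=t+1}^Ld^i_s.\tag{10}$$

Regard the right side as a rational function of formal variables $y$ and expand it at $y=0$. Its lowest homogeneous part is a nonzero multiple of

$$y^i_{t,g,j}\prod_{s=t+1}^L\Big(\sum_{g',j'}\beta_{g'j'}y^i_{s,g',j'}\Big).$$

Every monomial of this polynomial determines $(i,t,g,j)$ through its variable of lowest level. So the $R$ rational functions in (10) are linearly independent. By Lemma 2.4, they remain linearly independent as functions of $\tau$ at $b=0$.

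Linearly independent analytic functions have a Wronskian that is not identically zero. By (9), the Wronskian matrix of the functions (10) is the product of two $R\times R$ Jacobian matrices,

$$\frac{\partial(Q_0,\dots,Q_{R-1})}{\partial y}\cdot\frac{\partial y}{\partial b}.$$

The determinant of the first factor is thus a nonzero rational function.

Finally, let $z$ vary. Different inputs use disjoint sets of variables $y$. The Jacobian in $y$ of all $R|X|$ functions $Q_m$ is therefore block diagonal and nonsingular, so these rational functions are algebraically independent. By Lemma 2.4, substituting $y=y(\tau,0)$ preserves their independence. □

### 2.4 CONCLUSION

*Proof of Theorem 1.1(a).* Let $S=\lfloor2^N/(h+2)\rfloor$. By (3) and (8), as $N\to\infty$,

$$\frac p{|X|}+\frac TR\longrightarrow\frac1{h+2}+\frac h{h+1}<1.$$

So (4) holds for all large $N$. Fix such an $N$, and apply Proposition 2.3, using Lemma 2.5, to each of the finitely many families of Proposition 2.1. We obtain $\tau>0$ and $\eta>0$ such that $(f_z(\tau))_{z\in X}$ has distance at least $\eta$, in the maximum norm, from every output vector of every family.

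Choose $M>1/\eta$ such that no $Mf_z(\tau)$ lies in $\frac12+\mathbb Z$. For $z\in\{0,1\}^N$ define

$$F_N(z)=\text{the integer nearest to }Mf_z(\tau).\tag{11}$$

For the remaining small $N$, use (7) and (11) with $\tau=1$ and any $M$ that avoids ties.

Suppose that a generalized transformer with $l$ layers, $h$ heads per layer and size at most $S$ computes $F_N$. Its output on $z$ is within $1$ of $Mf_z(\tau)$. Proposition 2.1 with $\lambda=1/M$ then gives an output vector within $1/M<\eta$ of $(f_z(\tau))_{z\in X}$, a contradiction. □

## 3 THE LOWER BOUND FOR ONE LAYER

### 3.1 FROM HEADS TO FRACTION QUERIES

An *$h$-fraction query* asks whether

$$\sum_{g=1}^h\frac{A_g(z)}{Z_g(z)}>0,\tag{12}$$

where $A_g$ and $Z_g$ are affine in the input bits and $Z_g>0$ on $\{0,1\}^N$.

**Proposition 3.1.** *A transformer as in Theorem 1.2(a) is simulated by a decision tree of $h$-fraction queries of depth at most $t(m+2)$. It is also simulated by one of depth $O(t\Delta\log(m+2))$, with a constant depending only on $h$ and $D$.*

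*Proof.* Consider one step. The bits produced earlier are known, and one query reveals the bit at the readout position. After that, each summand in (1) depends on at most one unknown bit. Every coordinate of head $g$ is then a ratio of affine functions, with a common positive denominator $Z_g$. Hence testing whether an affine function of the head outputs is positive is a query (12). Its constant term can be absorbed into $A_1$.

Process the ReLU units in topological order. Once we know which earlier units are active, the next preactivation is an affine function of the head outputs. One query per unit and one for the output give the first bound.

For the second bound, we use the search method of Dobkin & Lipton (1976). For fixed $E$, the signs of $W$ affine functions on $\mathbb R^E$ can be found with $O(\log(W+1))$ affine tests. To see this, write the functions that involve the last coordinate as multiples of $x_E-\lambda_i(x_1,\dots,x_{E-1})$. By induction on $E$, find the signs of the other functions and of all differences $\lambda_i-\lambda_j$. Then locate $x_E$ among the sorted $\lambda_i$ by binary search. Apply this procedure with $E=hD$ to each hidden layer in turn. □

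### 3.2 THE RECTANGLE OBSTRUCTION

Put $d=2h$. Call a finite Boolean matrix *algebraic* if its entries have the form $\mathbf 1\{P_x(p_y)>0\}$, where each column $y$ has a point $p_y\in\mathbb R^d$ and each row $x$ has a polynomial $P_x$ of degree at most $h$. Submatrices of algebraic matrices are algebraic.

A *rectangle* is a product of a nonempty set of rows and a nonempty set of columns. Fix $\delta>0$. The *potential* of a rectangle with $a$ rows and $b$ columns is

$$\Phi=a^\delta(b+a^d).$$

We use the polynomial partitioning theorem of Guth (2015), together with the bound of Warren (1968) on the number of components. They give a constant $C_1\ge1$, depending only on $h$, with the following property. Let $\Gamma$ be a finite set of $(d-1)$-dimensional zero sets of polynomials of degree at most $h$ in $\mathbb R^d$, and let $E\ge1$ be an integer. Then there is a nonzero polynomial $Q$ such that $\{Q\ne0\}$ has at most $C_1E^d$ connected components, each meeting at most $C_1|\Gamma|/E$ members of $\Gamma$.

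**Lemma 3.2.** *There is $C=C(h,\delta)>1$ such that every algebraic matrix of potential $\Phi$ can be partitioned into monochromatic rectangles of total potential at most $C\Phi$.*

*Proof.* Choose $E>C_1$ with $C_1^{d+1}(C_1/E)^\delta\le1/2$, and put $C=4C_1E^d$. Let the matrix have $a$ rows and $b$ columns. We use induction on $a$.

For each nonconstant row $x$, choose $\theta_x>0$ below all positive values $P_x(p_y)$. The polynomial $P_x-\theta_x$ represents the same row and vanishes at no point $p_y$. It takes both signs, so its zero set has dimension $d-1$. Different values of $\theta_x$ give disjoint zero sets, so we can make the zero sets of different rows distinct.

Apply the partitioning theorem to these zero sets. Move the points $p_y$ slightly so that they avoid $\{Q=0\}$, without changing the sign of any $P_x-\theta_x$. Group the columns by the component containing their point.

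If a row is nonconstant on a group, its zero set meets that component. Each group therefore has at most $C_1a/E<a$ such rows. The other rows form at most two monochromatic rectangles per group. Together these rectangles have potential at most $2C_1E^d\Phi=C\Phi/2$.

At most one rectangle per group remains. The total potential of the remaining rectangles is at most

$$\Big(\frac{C_1a}E\Big)^\delta\Big(b+C_1E^d\Big(\frac{C_1a}E\Big)^d\Big)\le C_1^{d+1}\Big(\frac{C_1}E\Big)^\delta\Phi\le\frac\Phi2.$$

Each has fewer than $a$ rows, so none remains when $a=1$. By induction, they can be partitioned into monochromatic rectangles of total potential at most $C\Phi/2$. □

### 3.3 CONCLUSION

*Proof of Theorem 1.2(a).* By Proposition 3.1, it suffices to show that a tree of $h$-fraction queries computing $\mathsf{IP}_{h,n}$ has depth $s=\Omega(n)$. We embed a grid of points and hyperplanes, in the manner of Elekes (2002). The hyperplanes have $d+1$ parameters, one more than a query provides. Put

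$$\delta=\frac1{2(d+2)^2},\qquad r=2^{\lfloor\delta n\rfloor},\qquad K=r^{(d+1)^2},$$

with $n$ so large that $r\ge d$.

A row is a pair $(\xi,v)$ with $\xi\in\{0,\dots,r-1\}^d$ and $v\in\{0,\dots,drK-1\}$. A column is a pair $(\eta,u)$ with $\eta\in\{0,\dots,K-1\}^d$ and $u\in\{0,\dots,K-1\}$. A row and a column determine the input

$$\begin{aligned}X_g&=\xi_g+r\eta_{h+g},&U&=hr^2K^2-r^2\sum_{g=1}^h\eta_g\eta_{h+g}+ru,\\Y_g&=\xi_{h+g}+r\eta_g,&V&=hr^2K^2+\sum_{g=1}^h\xi_g\xi_{h+g}+rv,\end{aligned}$$

with the ignored bit set to zero. All these integers lie between $0$ and $4hr^2K^2<r^{1/\delta}\le2^n$, even if $v$ is replaced by $v+1$. Expanding the products gives

$$\sum_{g=1}^hX_gY_g+U-V=r\big(\langle\xi,\eta\rangle+u-v\big).\tag{13}$$

Since $r$ is a power of two, each input bit depends only on the row or only on the column. Thus each $A_g$ and $Z_g$ in (12) is the sum of a row term and a column term. Let $p_y\in\mathbb R^d$ list the $2h$ column terms. Multiplying (12) by $\prod_gZ_g>0$ gives, for each row, a polynomial of degree at most $h$ in $p_y$. So every query defines an algebraic matrix.

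The matrix has $a=dr^{d+1}K$ rows and $b=K^{d+1}$ columns. We have $a^d\le r^{d^2+2d}K^d\le b$ and $a\le r^{(d+2)^2}$. Its potential is therefore at most $2b\sqrt r$.

Run the tree once with $v$ and once with $v+1$. By (13), at most $2s$ queries determine

$$\mathbf 1\{\langle\xi,\eta\rangle+u=v\}.\tag{14}$$

Start with the whole matrix and refine it once for each query. On every current rectangle the earlier answers are constant, so the next query is a single algebraic matrix and Lemma 3.2 applies. We obtain a partition of (14) into monochromatic rectangles of total potential at most $C^{2s}\cdot2b\sqrt r$.

An all-ones rectangle of potential $\Phi$ has at most $r^{d-1}\Phi$ entries. This is clear if it has one column. If it has at least two, then two distinct affine functions of $\xi$ agree on all its rows. Such functions agree on at most $r^{d-1}$ points of the grid, and $\xi$ determines $v$. So the rectangle has at most $r^{d-1}$ rows, and it has at most $\Phi$ columns.

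Every column of (14) contains exactly $r^d$ ones, because $0\le\langle\xi,\eta\rangle+u<drK$. Hence

$$br^d\le r^{d-1}C^{2s}\cdot2b\sqrt r.$$

This gives $C^{2s}\ge\sqrt r/2$, and so $s=\Omega(n)$. □

## 4 THE UPPER BOUNDS

In both constructions the token embedding is a single coordinate holding the bit. All other coordinates are positional, so the embeddings are additive. The readout position is $N$, and unused heads have zero values.

*Proof of Theorem 1.1(b).* Take $\tau$ and $M$ from (11), and put $\beta_{g1}=0$. Position $j$ stores

$$1,\quad\mathbf 1\{j=1\},\quad M\mathbf 1\{j=1\},\quad\ln(\tau+j),\quad\ln w_j,\quad\beta_{1j},\dots,\beta_{h+1,j}.$$

It also has one work coordinate. Every layer writes the sum of its scalar head outputs into the work coordinate and keeps the other coordinates.

The first layer uses one head, with

$$q_i=(\ln(\tau+i),\,1),\qquad k_j=(\mathbf 1\{j=1\},\,\ln w_j+z_j\ln2),\qquad v_j=\mathbf 1\{j=1\}.$$

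Since $2^{z_j}=1+z_j$, its output at position $i$ is

$$\frac{(\tau+i)(1+z_1)}{(\tau+i)(1+z_1)+\sum_{j\ge2}w_j(1+z_j)}=x_0^{i,z}.$$

In each of the next $L$ layers, head $g$ has the work coordinate $x$ as its query, $\beta_{gj}$ as its key and $\mathbf 1\{j=1\}$ as its value. The outputs of the $h+1$ heads add up to $\varphi(x)$. In the last of these layers, use the value $M\mathbf 1\{j=1\}$ instead. Position $i$ then holds $Mx_L^{i,z}$.

If $l=2$, the readout position now holds $Mf_z(\tau)$. If $l\ge3$, one layer remains, and a head with zero scores averages the work coordinates to give $Mf_z(\tau)$. By (11), the transformer computes $F_N$. None of its matrices depends on $N$. □

*Proof of Theorem 1.2(b).* For $0<\varepsilon<2^{-n}$, consider the $h+1$ fractions

$$H_0=\frac{\sum_gX_g+\varepsilon(U-V+\frac12)}1,\qquad H_g=\frac{X_g}{1+\varepsilon Y_g}\quad(g\in[h]).$$

They satisfy

$$H_0-\sum_{g=1}^hH_g=\varepsilon\Big(\sum_{g=1}^h\frac{X_gY_g}{1+\varepsilon Y_g}+U-V+\frac12\Big).\tag{15}$$

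There are finitely many inputs of length $N$. So for small enough $\varepsilon$, the value (15) is positive when $\mathsf{IP}_{h,n}=1$ and negative otherwise.

Each of the fractions has the form

$$\frac{\alpha_0+\sum_{i<N}\alpha_iz_i}{1+\sum_{i<N}a_iz_i},\qquad a_i\ge0,\quad\sum_{i<N}a_i<1.\tag{16}$$

A small perturbation makes all $a_i$ positive without changing the sign of (15) on any input. It remains to realize (16) by one head.

Put $a_N=1-\sum_{i<N}a_i>0$. Use the query $(1,z_N)$ and the keys

$$k_i=\big(\ln a_i+z_i\ln2,\ -\mathbf 1\{i=N\}\ln2\big).$$

The unnormalized weight is $a_i(1+z_i)$ at a position $i<N$ and $a_N$ at position $N$. These weights add up to the denominator of (16). Give position $i<N$ the value $\alpha_i/a_i$ and position $N$ the value $(\alpha_0-\sum_{i<N}\alpha_i)/a_N$. The weighted values then add up to the numerator.

The positional embedding stores $1$, $\mathbf 1\{i=N\}$, and, for each head, $\ln a_i$ and the value. The projections and the linear readout (15) are independent of $n$. □

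## AI TOOLS USAGE

The proofs and the text were produced by an AI model. The proofs have not been checked in a proof assistant.
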